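# SHARP LIMITS ON SECOND ORDER OPTIMALITY TESTS FOR LEAST SQUARES WITH PIECEWISE QUADRATIC CONCAVE PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order necessary and sufficient conditions of Chen, Niu, and Yuan leave a gap when the second derivative of the penalty has jumps. We determine how far this gap can be closed in polynomial time. The setting is least squares with a fixed concave, piecewise quadratic $C^1$ penalty, at stationary points where no penalized linear form vanishes. Let $\kappa$ be the least second directional derivative along a unit vector, and let $\Gamma$ be the diameter of the C-generalized Hessian. Their sufficient condition holds whenever $\kappa>\Gamma/2$. Their necessary condition fails whenever $\kappa<-\Gamma$, and a midpoint version of it fails whenever $\kappa<-\Gamma/2$. We prove that, unless P = NP, no polynomial time test improves either constant $1/2$, even for coordinatewise penalties and well-conditioned data. We also show that, for the SCAD penalty of general linear forms, the classical necessary condition based on the Clarke generalized Hessian is complete for the complement of $\exists\mathbb R^{\rm NP}$. It is therefore both $\Pi_2^p$-hard and $\forall\mathbb R$-hard, whereas local minimality itself is in coNP.

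**Key words.** second order optimality conditions, generalized Hessian, concave penalty, hardness of approximation, existential theory of the reals

**AMS subject classifications.** 90C26, 90C46, 90C60, 68Q17

## 1. Introduction.

We study tests of local optimality for the problem

$$\min_{x\in\mathbb R^n} f(x):=\|Ax-b\|^2+\lambda\sum_{i=1}^m\varphi(|d_i^Tx|),\tag{1.1}$$

where $A$ has full column rank. The rational number $\lambda>0$ and the penalty $\varphi$ are fixed, subject to the following assumption.

**Assumption 1.1.**

(i) $\varphi$ is concave, nondecreasing, and continuously differentiable on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'(0^+)>0$.

(ii) There are rational *knots* $0<\tau_1<\dots<\tau_r$, $r\ge1$, which cut $[0,\infty)$ into intervals on which $\varphi$ is a rational polynomial of degree at most two. The jumps $\gamma_j=\varphi''(\tau_j^+)-\varphi''(\tau_j^-)$ are nonzero.

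The last piece of such a function is affine, so $\varphi''(\tau_r^+)=0$ and $\gamma_r>0$. With rational parameters, three of the six penalties treated by Chen, Niu, and Yuan [5] are of this kind. In their numbering, these are

$$\varphi_4(t)=\lambda-\frac{(\lambda-t)_+^2}{\lambda},\quad \varphi_5(t)=\int_0^t\min\Big\{1,\frac{(\alpha-s/\lambda)_+}{\alpha-1}\Big\}ds,\quad \varphi_6(t)=\int_0^t\Big(1-\frac{s}{\alpha\lambda}\Big)_+ds.$$

The hard thresholding penalty $\varphi_4$ and the minimax concave penalty $\varphi_6$ ($\alpha>1$) have one knot. The smoothly clipped absolute deviation (SCAD) penalty $\varphi_5$ ($\alpha>2$) has two, with jumps of opposite signs.

An *instance* consists of rational data $A,b,d_1,\dots,d_m$ and a rational point $\bar x$ such that $d_i^T\bar x\ne0$ for all $i$ and $\nabla f(\bar x)=0$. The C-generalized Hessian $\partial_C^2f(\bar x)$ is the sum of the Clarke generalized Hessians of the terms of $f$. For an instance, the necessary condition of [5, Theorem 3.3] and the sufficient condition of [5, Theorem 3.4] read

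$$\forall a\in\mathbb R^n\ \ \exists H\in\partial_C^2f(\bar x):\quad a^THa\ge0,\tag{N}$$

$$H\succ0\quad\forall H\in\partial_C^2f(\bar x).\tag{S}$$

(The hypothesis $\varphi'(0^+)=+\infty$ of the latter theorem is needed only when some $d_i^T\bar x$ vanishes.) Both conditions can be checked in polynomial time. To measure what they miss, put

$$\kappa=\min_{\|a\|=1}\ \lim_{t\downarrow0}\frac{f(\bar x+ta)-f(\bar x)}{t^2/2},\qquad \Gamma=\max_{H,H'\in\partial_C^2f(\bar x)}\|H-H'\|.$$

The point $\bar x$ is a local minimizer exactly when $\kappa\ge0$. Elementary estimates show that (S) recognizes every instance with $\kappa>\Gamma/2$ and that (N) excludes every instance with $\kappa<-\Gamma$. Testing the midpoint of $\partial^2_Cf(\bar x)$ excludes every instance with $\kappa<-\Gamma/2$.

Our first main result, Theorem 3.5 with Corollary 3.6, shows that these constants $1/2$ are optimal among all polynomial time tests unless P = NP. On this scale, the sufficient condition of [5] cannot be improved, and the necessary condition can be improved by a factor of exactly two. The lower bound holds for every penalty in Assumption 1.1, with $d_i=e_i$ and with $A$ of bounded condition number.

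Another natural way to sharpen (N) is to use the Clarke generalized Hessian $\partial^2f(\bar x)$ of the whole function, that is, the convex hull of the limits of Hessians at points tending to $\bar x$. This gives the necessary condition of Hiriart-Urruty, Strodiot, and Nguyen [10], from which the analysis in [5] starts:

$$\forall a\in\mathbb R^n\ \ \exists H\in\partial^2f(\bar x):\quad a^THa\ge0.\tag{Cl}$$

Our second main result, Theorem 4.4, determines its complexity. If all jumps are positive, then (Cl) coincides with (N). Otherwise, as for SCAD, deciding that (Cl) fails is complete for the class $\exists\mathbb R^{\rm NP}$ defined in section 4, which contains both $\Sigma_2^p$ and $\exists\mathbb R$. Under standard complexity assumptions, this necessary condition is thus harder to check than local minimality.

Hardness of exact tests of local optimality goes back to Murty and Kabadi [14]. Related results concern approximate second order stationarity under linear constraints [15] and the search for local minimizers [1]. Cui, Chang, Hong, and Pang [6] relate local minimality of piecewise linear-quadratic functions to copositivity. These works do not identify a threshold at a constant multiple of $\Gamma$. The closest result of that type known to us is due to Bandeira, Kunisky, and Wein [3], who give average-case evidence that the spectral bound for nonnegative principal component analysis cannot be improved efficiently. Our threshold is a worst-case one and assumes only P ≠ NP.

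For first order conditions and piecewise affine functions, Tian and So [18] prove that testing Clarke stationarity is NP-hard, and they study the tractable relaxation given by the sum rule. The pair (Cl), (N) is a second order counterpart. Guan and So [7, 8] give oracle bounds for finding points that satisfy a Goldstein relaxation of (Cl). We know of no earlier classification of the problem of testing (Cl).

Section 2 describes the generalized Hessians and proves the upper bounds. Section 3 proves the matching lower bound, and section 4 treats (Cl). Section 5 contains three explicit examples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $u_+$ for the componentwise positive part of $u$, and $e$ for the vector of ones. Running times refer to the Turing model.

## 2. Generalized Hessians and polynomial time tests.

### 2.1. The local model.

Fix an instance. After changing signs, we may assume that $d_i^T\bar x>0$ for all $i$. Let $K$ be the set of $i$ for which $d_i^T\bar x$ is a knot. If $d_i^T\bar x=\tau_j$, put $c_i=\lambda|\gamma_j|$ and $g_i={\rm sign}(\gamma_j)d_i$.

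Let $\underline\varphi''$ and $\overline\varphi''$ be the smaller and the larger one-sided second derivative of $\varphi$. For $p\in[0,1]^K$, define

$$H^-=2A^TA+\lambda\sum_{i=1}^m\underline\varphi''(d_i^T\bar x)d_id_i^T,\qquad H(p)=H^-+\sum_{i\in K}p_ic_ig_ig_i^T.$$

Set $H^+=H(e)$ and $H^0=(H^-+H^+)/2$. For all small $a$,

$$f(\bar x+a)=f(\bar x)+\tfrac12q(a),\qquad q(a):=a^TH^-a+\sum_{i\in K}c_i(g_i^Ta)_+^2.\tag{2.1}$$

Hence $\kappa=\min_{\|a\|=1}q(a)$. Moreover, $\partial_C^2f(\bar x)=\{H(p):p\in[0,1]^K\}$ and $\Gamma=\|H^+-H^-\|$. Condition (N) says that $H^+\succeq0$, and (S) says that $H^-\succ0$. We also consider the midpoint condition

$$H^0\succeq0.\tag{M}$$

All three can be checked by Gaussian elimination.

Call $y\in\mathbb R^n$ *generic* if $g_i^Ty\ne0$ for all $i\in K$. Let $\chi(y)\in\{0,1\}^K$ indicate the indices with $g_i^Ty>0$, and put $\mathcal V=\{H(\chi(y)):y\text{ generic}\}$.

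**Lemma 2.1.** *We have $\mathcal V\subseteq\partial^2f(\bar x)$, and for every $a$,*

$$h(a):=\max_{H\in\partial^2f(\bar x)}a^THa=\max_{V\in\mathcal V}a^TVa.$$

*Proof.* The matrix $H(\chi(y))$ is the Hessian of $f$ at $\bar x+ty$ for small $t>0$. This proves the inclusion.

Let $x$ be near $\bar x$ with $x-\bar x$ generic. The line $x+ta$ meets each hyperplane $\bar x+g_i^\perp$ at most once. Integrating the second derivative along this line gives

$$a^T(\nabla f(x+ta)-\nabla f(x))\le t\max_{V\in\mathcal V}a^TVa$$

for small $t>0$, uniformly in $x$. By continuity the inequality holds for all $x$ near $\bar x$. It therefore bounds $a^T\nabla^2f(x)a$ wherever the Hessian exists, and the bound passes to limits and convex combinations. ∎

**Proposition 2.2.** *For every instance,*

$$\text{(S)}\ \Rightarrow\ \bar x\text{ is a local minimizer}\ \Rightarrow\ \text{(M)}\ \Rightarrow\ \text{(Cl)}\ \Rightarrow\ \text{(N)}.$$

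*Furthermore, (S) holds if $\kappa>\Gamma/2$, (M) fails if $\kappa<-\Gamma/2$, and (N) fails if $\kappa<-\Gamma$.*

*Proof.* By (2.1), $q(a)\ge a^TH^-a$ and $q(a)+q(-a)=2a^TH^0a$. Thus

$$\lambda_{\min}(H^-)\le\kappa\le\lambda_{\min}(H^0)\le\lambda_{\min}(H^-)+\Gamma/2.\tag{2.2}$$

Together with $\lambda_{\min}(H^+)\le\lambda_{\min}(H^-)+\Gamma$, this gives the first two implications and the three thresholds. For generic $y$, the matrix $H^0$ is the average of $H(\chi(y))$ and $H(\chi(-y))$. Lemma 2.1 then yields $a^TH^0a\le h(a)\le a^TH^+a$, which gives the other two implications. ∎

*Remark* 2.1. If some $d_i^T\bar x$ vanish, the same averaging applies on the subspace where those forms are zero. So the midpoint also sharpens the affine-scaled condition (3.10) of [5] at such points.

### 2.2. Construction of least squares data.

Both of our reductions prescribe $H^+$ and then recover $A$ and $b$.

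**Lemma 2.3.** *The following can be done in polynomial time.*

(1) *Write a rational positive definite quadratic form as a sum of squares of rational linear forms.*

(2) *Given rational $d_i$ and $\bar x$ with all $d_i^T\bar x>0$, and a rational matrix $G\succ0$, find $A$ and $b$ that complete these data to an instance with $H^+=G$.*

*Proof.* (1) An $LDL^T$ factorization gives a sum of squares with positive rational coefficients. Write a coefficient $s/t$ as $st/t^2$ and expand the integer $st$ in binary. Each power of two is a square or a sum of two equal squares.

(2) By concavity, $B=\frac12\big(G-\lambda\sum_i\overline\varphi''(d_i^T\bar x)d_id_i^T\big)$ is positive definite. Use (1) to write $B=A^TA$, and put

$$b=A\bar x+\frac\lambda2AB^{-1}\sum_i\varphi'(d_i^T\bar x)d_i.$$

Then $\nabla f(\bar x)=0$ and $H^+=G$. ∎

## 3. A sharp lower bound for second order tests.

We use the PCP theorem [2] in the following form. There is a constant $\vartheta>0$ such that, for 3-CNF formulas with three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\vartheta$ of the clauses. We call the latter formulas *far from satisfiable*.

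The reduction encodes assignments in a subspace and then applies the central limit theorem to each block of coordinates. This scheme is due to Guruswami, Raghavendra, Saket, and Wu [9] and Briët, Regev, and Saket [4]. Varying one entry in a long tuple of clauses comes from Khot's smooth label cover [11]. The norms in [4, 9] penalize vectors concentrated on a few blocks. Our objective does not, so we need an estimate that holds for arbitrary block norms. This is Lemma 3.2.

### 3.1. A subspace associated with a formula.

Let $\mathcal C$ be the set of clauses. For $C\in\mathcal C$, let $\Lambda_C$ be the set of the seven satisfying assignments of its variables. A family of vectors $z_C\in\mathbb R^{\Lambda_C}$, $C\in\mathcal C$, is *consistent* if

- the *total* $\sum_\sigma z_C(\sigma)$ is the same for all $C$, and
- for each variable $X$, the sum $\sum_{\sigma:\,\sigma(X)={\rm true}}z_C(\sigma)$ is the same for all $C$ containing $X$.

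These are homogeneous linear equations, and the entries may have either sign. Let ${\rm sec}(z_C)$ be the second largest absolute value of an entry of $z_C$, counted with multiplicity.

**Lemma 3.1.** *If the formula is far from satisfiable, then every consistent family with total $\mu$ satisfies*

$$\sum_{C\in\mathcal C}{\rm sec}(z_C)^2\ge\frac{\vartheta}{64}|\mathcal C|\mu^2.$$

*Proof.* The case $\mu=0$ is trivial, so by homogeneity let $\mu=1$. Set $X$ to true if the common sum associated with $X$ exceeds $1/2$, and to false otherwise. In each clause containing $X$, the entries that agree with this assignment at $X$ then sum to at least $1/2$.

Let $C$ be violated by the assignment, and let $\sigma^*$ maximize $|z_C(\sigma)|$. Since $\sigma^*$ satisfies $C$, it disagrees with the assignment at some variable $X$. At most four elements of $\Lambda_C$ agree with the assignment at $X$. One of them has an entry of at least $1/8$, and it differs from $\sigma^*$. Hence ${\rm sec}(z_C)\ge1/8$ for at least $\vartheta|\mathcal C|$ clauses. ∎

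Fix an integer $J\ge1$. For $T=(C_1,\dots,C_J)\in\mathcal C^J$, put $\Lambda_T=\Lambda_{C_1}\times\dots\times\Lambda_{C_J}$. We consider vectors $z=(z_T)$ with blocks $z_T\in\mathbb R^{\Lambda_T}$. A *$j$-fiber* of $z_T$ is a vector in $\mathbb R^{\Lambda_{C_j}}$ obtained by fixing all arguments except the $j$th.

Choose $j$, and choose clauses $C_l$ and arguments $\sigma_l\in\Lambda_{C_l}$ for all $l\ne j$. These choices determine one $j$-fiber for each $C_j\in\mathcal C$. Let $\mathcal Z$ be the subspace of those $z$ for which every family of fibers obtained in this way is consistent.

**Lemma 3.2.** (1) *If the formula is satisfiable, then $\mathcal Z$ contains a vector whose blocks are all standard basis vectors.*

(2) *If the formula is far from satisfiable, then, with $c_0=72+128/\vartheta$,*

$$\sum_T\|z_T\|_\infty^2\le\frac{c_0}{J}\sum_T\|z_T\|^2\qquad\forall z\in\mathcal Z.$$

*Proof.* (1) Take a satisfying assignment, and let $z_T$ indicate the tuple of its restrictions to $C_1,\dots,C_J$. Each family of fibers is either zero or consists of the indicators of the restrictions of this assignment. In both cases it is consistent.

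(2) Let $\nu_j(z_T)$ be the maximum of ${\rm sec}$ over the $j$-fibers of $z_T$. We first show that

$$\sum_{j=1}^J\nu_j(z_T)^2\le\|z_T\|^2.\tag{3.1}$$

For each $j$, choose two points of $\Lambda_T$ that differ exactly in coordinate $j$ and at which $|z_T|\ge\nu_j(z_T)$. Join them by an edge. These $J$ edges form a forest, because along a cycle some coordinate would change exactly once. Root each tree, and assign to each edge its endpoint farther from the root. Different edges receive different points, which proves (3.1).

Now fix $j$ and the clauses $C_l$, $l\ne j$. Among the consistent families given by the choices of $(\sigma_l)_{l\ne j}$, take one whose total has the largest absolute value $\mu$. Lemma 3.1 gives

$$|\mathcal C|\mu^2\le\frac{64}{\vartheta}\sum_{C_j\in\mathcal C}\nu_j(z_T)^2.$$

For any $C_j$, consider the $j$-fiber through an entry of $z_T$ of largest absolute value. Its total is at most $\mu$ in absolute value, and its other six entries are at most $\nu_j(z_T)$ in absolute value. Hence $\|z_T\|_\infty\le\mu+6\nu_j(z_T)$, and

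$$\sum_{C_j}\|z_T\|_\infty^2\le2|\mathcal C|\mu^2+72\sum_{C_j}\nu_j(z_T)^2\le c_0\sum_{C_j}\nu_j(z_T)^2.$$

Sum over the other clauses, average over $j$, and apply (3.1). ∎

### 3.2. Positive parts of vectors in a subspace.

For an integer $k\ge2$, let the random variable $\xi$ equal $1-k$ with probability $1/k$ and equal $1$ otherwise. Then

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=k-1,\qquad\mathbb E\xi_+^2=\tfrac1k\mathbb E\xi^2.\tag{3.2}$$

**Lemma 3.3.** *For every $k\ge2$ and $\eta\in(0,1)$, there is $\delta>0$ with the following property. If $z$ is a vector of any finite length with $\|z\|_\infty\le\delta\|z\|$, and $Y=\sum_iz_i\xi_i$ with independent copies $\xi_i$ of $\xi$, then*

$$\mathbb EY_+^2\ge\tfrac12(1-\eta)\,\mathbb EY^2.$$

*Proof.* Otherwise there is a sequence of such sums with variance one, largest coefficient tending to zero, and $\mathbb EY_+^2<(1-\eta)/2$. Since $\xi$ is bounded, Lindeberg's theorem shows that these sums converge in distribution to a standard normal variable. The function $t\mapsto t_+^2$ is continuous and nonnegative, so $\liminf\mathbb EY_+^2\ge1/2$, a contradiction. ∎

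**Proposition 3.4.** *Fix $\eta\in(0,1/4)$. Given a rational basis of a subspace $L\subseteq\mathbb R^n$, it is NP-hard to distinguish between the following cases:*

(a) *some nonzero $u\in L$ satisfies $\|u_+\|^2\le\eta\|u\|^2$;*

(b) *every $u\in L$ satisfies $\|u_+\|^2\ge(\frac12-\eta)\|u\|^2$.*

*Proof.* Choose $k\ge1/\eta$, then $\delta$ from Lemma 3.3, and then $J\ge c_0/(\eta\delta^2)$. These constants do not depend on the formula.

Put $\xi(1)=1-k$ and $\xi(2)=\dots=\xi(k)=1$. Map $z\in\mathcal Z$ to the vector $u$ with coordinates

$$u(T,\omega)=\sum_{\sigma\in\Lambda_T}z_T(\sigma)\xi(\omega_\sigma),\qquad T\in\mathcal C^J,\quad\omega\in\{1,\dots,k\}^{\Lambda_T}.$$

Let $L$ be the image of $\mathcal Z$. The number of coordinates is $N|\mathcal C|^J$ with the constant $N=k^{7^J}$, so a basis of $L$ is computable in polynomial time. Write $Y_T=u(T,\omega)$ for uniformly random $\omega$. Then

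$$\|u\|^2=N\sum_T\mathbb EY_T^2=N(k-1)\|z\|^2,\qquad\|u_+\|^2=N\sum_T\mathbb E(Y_T)_+^2.$$

If the formula is satisfiable, Lemma 3.2(1) and (3.2) give (a).

Suppose that it is far from satisfiable. By Lemma 3.2(2), the blocks with $\|z_T\|_\infty>\delta\|z_T\|$ carry at most the fraction $c_0/(J\delta^2)\le\eta$ of $\|z\|^2$. Lemma 3.3 applies to all other blocks. Therefore $\|u_+\|^2\ge\frac12(1-\eta)^2\|u\|^2$, which gives (b). ∎

### 3.3. The threshold for (1.1).

**Theorem 3.5** (sharp threshold). *Let Assumption 1.1 hold, and fix rational $s,t\ge0$. Among instances with $m=n$ and $d_i=e_i$, consider the problem of distinguishing $\kappa<-s\Gamma$ from $\kappa>t\Gamma$.*

(1) *If $s+t\ge1/2$, the problem is solvable in polynomial time.*

(2) *If $s+t<1/2$, the problem is NP-hard. This remains true when $\Gamma=\lambda\gamma_r$ and the condition number of $A$ is bounded by a constant depending only on $s$ and $t$.*

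*Proof.* (1) Here $H^+-H^-$ is diagonal, so $\Gamma$ is rational. By (2.2), $\kappa<-s\Gamma$ implies $\lambda_{\min}(H^-)<-s\Gamma$, while $\kappa>t\Gamma$ implies $\lambda_{\min}(H^-)>(t-\frac12)\Gamma\ge-s\Gamma$. It suffices to test whether $H^-+s\Gamma I\succeq0$.

(2) Choose rational $\eta\in(0,1/4)$ and $\rho$ with

$$s+\eta<\rho<\tfrac12-t-2\eta,$$

and put $R=1+1/\eta$. Given $L$ as in Proposition 3.4, compute the rational orthogonal projector $P$ onto $L^\perp$. Take $\bar x=\tau_re$, so that $H^+-H^-=\Gamma I$ with $\Gamma=\lambda\gamma_r$. Lemma 2.3 provides an instance with

$$H^+=\Gamma\big(RP+(1-\rho)I\big).$$

Since $\overline\varphi''(\tau_r)=0$, we have $2A^TA=H^+$. The eigenvalues of this matrix lie in $[\Gamma/2,(R+1)\Gamma]$, which bounds the condition number. By (2.1),

$$q(a)/\Gamma=R\|Pa\|^2-\rho\|a\|^2+\|a_+\|^2.$$

In case (a), taking $a=u/\|u\|$ gives $\kappa/\Gamma\le\eta-\rho<-s$.

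In case (b), write a unit vector as $a=u+Pa$ with $u\in L$, and put $w=\|Pa\|$. Convexity of $a\mapsto\|a_+\|^2$ gives

$$\|a_+\|^2\ge\|u_+\|^2+2u_+^TPa\ge(\tfrac12-\eta)(1-w^2)-2w.$$

Consequently,

$$q(a)/\Gamma\ge\tfrac12-\eta-\rho+w^2/\eta-2w\ge\tfrac12-2\eta-\rho>t.\qquad∎$$

**Corollary 3.6.** *Let Assumption 1.1 hold, fix $\varepsilon\in(0,1/2)$, and suppose that P ≠ NP. The following hold even for instances with $d_i=e_i$.*

(1) *No polynomial time test that accepts only local minimizers accepts all instances with $\kappa>(\frac12-\varepsilon)\Gamma$.*

(2) *No polynomial time test that accepts all local minimizers rejects all instances with $\kappa<-(\frac12-\varepsilon)\Gamma$.*

*Proof.* We may decrease $\varepsilon$ to a rational number. Apply Theorem 3.5(2) with $(s,t)=(0,\frac12-\varepsilon)$ and with $(s,t)=(\frac12-\varepsilon,0)$. ∎

By Proposition 2.2, the tests (S) and (M) achieve these two goals for $\varepsilon=0$.

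*Remark* 3.1. (1) The penalties $\varphi_4,\varphi_5,\varphi_6$ satisfy $\varphi(|t|)\ge\varphi(\tau_r)-\frac{\gamma_r}{2}(\tau_r-t)_+^2$ for all real $t$, with equality near $\tau_r$. For them, the instances above satisfy $f(\bar x+a)\ge f(\bar x)+q(a)/2$ for every $a$. In case (b), $\bar x$ is therefore the unique global minimizer.

(2) For $L\neq\{0\}$, the maximum of $x^T(I-P)x$ over nonnegative unit vectors equals the maximum of $\|u_+\|^2$ over unit vectors $u\in L$. Replacing $u$ by $-u$ shows that it is at least $1-\eta$ in case (a) and at most $\frac12+\eta$ in case (b). So nonnegative principal component analysis of a positive semidefinite matrix is NP-hard to approximate within any constant factor above $1/2$. The factor $1/2$ is attained by normalizing the larger of the positive and negative parts of a leading eigenvector.

## 4. Complexity of the Clarke condition.

The class $\exists\mathbb R$ consists of the languages that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. Their complements form $\forall\mathbb R$.

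We say that a language $\mathcal L$ belongs to $\exists\mathbb R^{\rm NP}$ if there are $\mathcal L_1\in\exists\mathbb R$, $\mathcal L_2\in{\rm coNP}$, and a polynomial $p$ such that

$$w\in\mathcal L\iff\exists u\in\{0,1\}^{p(|w|)}:\ (w,u)\in\mathcal L_1\cap\mathcal L_2.\tag{4.1}$$

The notation reflects that $u$ can record the queries and answers of an NP oracle, together with witnesses for the positive answers. We use only the definition (4.1), which shows that the class contains $\exists\mathbb R$ and $\Sigma_2^p$. Completeness refers to polynomial time many-one reductions.

We need the following consequence of Mnëv's universality theorem [13, 17]; see also [12]. Given signs $\sigma_{ijl}\in\{-1,1\}$ for $1\le i<j<l\le N$, it is $\exists\mathbb R$-complete to decide whether there are points $\pi_1,\dots,\pi_N\in\mathbb R^2$ with

$${\rm sign}\det(\pi_j-\pi_i,\pi_l-\pi_i)=\sigma_{ijl}\qquad\text{for all } i<j<l.$$

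We call such a list of signs an *order type*.

**Lemma 4.1.** *Deciding that (Cl) fails belongs to $\exists\mathbb R^{\rm NP}$.*

*Proof.* By Lemma 2.1 and scaling, (Cl) fails exactly when the polyhedron

$$\mathcal P=\{X=X^T:\ {\rm tr}(VX)\le-1\ \ \forall V\in\mathcal V\}$$

contains a matrix $aa^T$. There may be exponentially many inequalities, but each has polynomial encoding length. By [16, Theorem 10.2], $\mathcal P={\rm conv}\,\mathcal E+{\rm cone}\,\mathcal F$ for finite sets whose elements have polynomial encoding length. By Carathéodory's theorem, each point of $\mathcal P$ needs at most $n^2+1$ elements from each set.

Let $u$ encode a nonempty list $\mathcal E'$ and a list $\mathcal F'$ of symmetric matrices within these size bounds. Consider two requirements:

1. ${\rm tr}(VE)\le-1$ and ${\rm tr}(VF)\le0$ for all $V\in\mathcal V$, $E\in\mathcal E'$, and $F\in\mathcal F'$;
2. $aa^T\in{\rm conv}\,\mathcal E'+{\rm cone}\,\mathcal F'$ for some $a$.

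Such a $u$ exists exactly when (Cl) fails. The second requirement is in $\exists\mathbb R$. The first is in coNP, since linear programming decides whether a vector in $\{0,1\}^K$ equals $\chi(y)$ for a generic $y$. ∎

For hardness we pass through graphs whose vertex weights are quadratic forms. A *weighted system* consists of a graph, a rational positive definite quadratic form $Q_v(a)$ for each vertex $v$, and a rational $\beta>0$ such that $\sum_vQ_v(a)-\beta\|a\|^2$ is positive definite. The system is *solvable* if some $a$ satisfies

$$\sum_{v\in S}Q_v(a)<\beta\|a\|^2\quad\text{for every independent set }S.\tag{4.2}$$

**Lemma 4.2.** *Solvability of weighted systems is $\exists\mathbb R^{\rm NP}$-hard.*

*Proof.* Let $\mathcal L$ satisfy (4.1), fix $w$, and write $p=p(|w|)$.

*Step 1: Sign patterns.* Reduce $\mathcal L_1$ to realizability of order types. Let $N\ge3$ be a polynomial bound, valid for all $u$, on the number of points in the order type assigned to $(w,u)$. In the variables $y=(y_0,\dots,y_p,\pi_1,\dots,\pi_N)$, list the quadratic forms

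$$y_0y_i\quad(1\le i\le p),\qquad\det(\pi_j-\pi_i,\pi_l-\pi_i)\quad(1\le i<j<l\le N)$$

as $F_1,\dots,F_k$.

Define $U\subseteq\{-1,1\}^k$ as follows. The first $p$ signs of $s$ encode a string $u$. We put $s\in U$ if $(w,u)\in\mathcal L_2$ and the remaining signs agree with the order type assigned to $(w,u)$ on all triples where it is defined. Every realization extends to $N$ points in general position. Hence

$$w\in\mathcal L\iff({\rm sign}\,F_i(y))_{i=1}^k\in U\ \text{ for some }y.\tag{4.3}$$

The relation $s\notin U$ is in NP. By the Cook–Levin theorem, we can construct a CNF formula $\Phi(s,z)$ such that $s\notin U$ exactly when $\Phi(s,z)$ holds for some Boolean vector $z$.

*Step 2: Strict inequalities.* In the variables $a=(t_0,\dots,t_k,y)$, consider

$$t_0^2-t_i^2<0,\qquad\pm\big(t_0t_i-F_i(y)\big)-t_0^2<0\qquad(1\le i\le k),\tag{4.4}$$

$$\sum_{i=1}^k(s_it_0t_i-t_0^2)<0\qquad\forall s\in\{-1,1\}^k\setminus U.\tag{4.5}$$

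We claim that this system has a solution exactly when $w\in\mathcal L$.

A solution has $t_0\ne0$, and we scale it so that $t_0=1$. Then $|t_i|>1$ and $|t_i-F_i(y)|<1$, so $F_i(y)$ has the same nonzero sign $s_i$ as $t_i$. For this $s$, the sum in (4.5) is positive. Thus $s\in U$, and $w\in\mathcal L$ by (4.3).

Conversely, let $y$ have the sign vector $s^*\in U$, and scale it so that all $|F_i(y)|<1$. Put $t_0=1$ and $t_i=(1+\epsilon)s_i^*$, where $0<\epsilon<\min\{1/k,\min_i|F_i(y)|\}$. Then (4.4) holds. Every $s\ne s^*$ satisfies $\sum_is_it_i\le(k-2)(1+\epsilon)<k$, so (4.5) holds as well.

*Step 3: The graph.* Start with the textbook graph for $\Phi$. Each Boolean variable, including every $s_i$, gives two adjacent *literal vertices*. Each clause gives a clique with one vertex for each of its literals, and that vertex is also joined to the literal vertex of the opposite literal.

Let $n_0$ be the number of variables plus the number of clauses. Independent sets have at most $n_0$ vertices. The assignments selected by the independent sets of size $n_0$ are exactly the satisfying assignments of $\Phi$.

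Let $R_1,\dots,R_{3k}$ be the forms on the left sides in (4.4). Choose an integer $M>2k$ such that $2|R_j(a)|<M\|a\|^2$ for all $j$ and all $a\ne0$. Assign forms as follows.

- The literal vertex "$s_i=\pm1$" receives $M\|a\|^2\pm t_0t_i-t_0^2$.
- Every other vertex of the graph for $\Phi$ receives $M\|a\|^2$.
- We add $3k$ new vertices, each adjacent to all other vertices, with the forms $n_0M\|a\|^2+R_j(a)$.

Put $\beta=n_0M$. All forms are positive definite, and the forms of any two new vertices already sum to more than $\beta\|a\|^2$ for $a\neq0$. So this is a weighted system.

An independent set containing a new vertex is a singleton, and these singletons turn (4.2) into (4.4). The other independent sets of size $n_0$ turn (4.2) into (4.5). Any remaining independent set has weight at most $((n_0-1)M+2k)\|a\|^2$, so it satisfies (4.2) whenever $a\ne0$. Hence the weighted system is solvable exactly when $w\in\mathcal L$. ∎

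The next lemma realizes a weighted system by a Clarke generalized Hessian. The realization has to be exact, because the slack in (4.2) can be doubly exponentially small.

**Lemma 4.3.** *Suppose that $\gamma_j<0$ for some $j$. From a weighted system one can construct in polynomial time an instance with $H^+\succ0$ and variables $x=(a,\zeta)$, where $\zeta$ has one block $\zeta_v$ for each vertex, such that*

$$h(a,\zeta)=c\Big(\max_{S\ {\rm independent}}\ \sum_{v\in S}\big(Q_v(a)+2\|\zeta_v\|^2\big)-\beta\|a\|^2\Big),\qquad c=\lambda\gamma_r\tau_r^2.\tag{4.6}$$

*Proof.* By Lemma 2.3(1), write $Q_v/2=\sum_i\ell_{vi}^2$ with rational linear forms $\ell_{vi}$. Introduce one variable $\zeta_{vi}$ for each square. Let $\Psi_v$ be the list of the linear forms $\zeta_{vi}+\ell_{vi}(a)$ and $\zeta_{vi}-\ell_{vi}(a)$, which we call *primary*. Then

$$\sum_{\psi\in\Psi_v}\psi(x)^2=Q_v(a)+2\|\zeta_v\|^2.\tag{4.7}$$

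Two primary forms $\psi\in\Psi_v$ and $\psi'\in\Psi_{v'}$ *conflict* if $v$ and $v'$ are adjacent. Each unordered conflicting pair gives two *secondary* forms, $\psi+2\psi'$ and $2\psi+\psi'$.

Fix an integer $N_0$ such that $c':=N_0\lambda|\gamma_j|\tau_j^2/9\ge c$. As the forms $d_i^Tx$, take

- $\tau_r\psi$ once for each primary form $\psi$, and
- $\tau_j\omega/3$, repeated $N_0$ times, for each secondary form $\omega$.

At $\bar x=(0,e)$, these take the values $\tau_r$ and $\tau_j$, respectively. By (4.7) and the definition of a weighted system, the form $c(\sum_\psi\psi(x)^2-\beta\|a\|^2)$ is positive definite. Lemma 2.3(2) gives an instance in which it equals $x^TH^+x$.

The vector $g_i$ is a positive multiple of $\psi$ for a primary form and a negative multiple of $\omega$ for a secondary form. Subtracting from $H^+$ the terms with $\chi_i(y)=0$, we obtain, for generic $y$,

$$x^TH(\chi(y))x=c\sum_{\psi(y)>0}\psi(x)^2-c\beta\|a\|^2-c'\sum_{\omega(y)>0}\omega(x)^2.\tag{4.8}$$

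By Lemma 2.1, $h(x)$ is the maximum of (4.8) over generic $y$.

Let $S$ be independent. Choose $y$ with $a$-component zero, with $\zeta_{vi}=1$ for $v\in S$, and with $\zeta_{vi}=-3$ for $v\notin S$. The primary forms that are positive at $y$ are those of the vertices in $S$. Every secondary form has the value $-1$, $-5$, or $-9$. Thus $y$ is generic, and (4.7) and (4.8) give "$\ge$" in (4.6).

Now let $y$ be any generic vector. If two conflicting forms $\psi,\psi'$ are both positive at $y$, then so are their two secondary forms. Evaluated at $x$, these contribute the following amount to the subtracted term in (4.8):

$$c'\big((\psi+2\psi')^2+(2\psi+\psi')^2\big)=c'\big(\psi^2+\psi'^2+4(\psi+\psi')^2\big)\ge c(\psi^2+\psi'^2).$$

So (4.8) does not decrease if we delete the members of all such pairs from the first sum and drop the last sum. The remaining primary forms do not conflict, so they belong to the vertices of an independent set. By (4.7), this gives "$\le$" in (4.6). ∎

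**Theorem 4.4** (complexity of the Clarke condition). *Let Assumption 1.1 hold, and let the vectors $d_i$ be part of the input.*

(1) *If all jumps are positive, as for $\varphi_4$ and $\varphi_6$, then (Cl) is equivalent to (N) and can be tested in polynomial time.*

(2) *If some jump is negative, as for $\varphi_5$, then deciding that (Cl) fails is $\exists\mathbb R^{\rm NP}$-complete. In particular, testing (Cl) is $\Pi_2^p$-hard and $\forall\mathbb R$-hard. This remains true among instances that satisfy (N).*

*Proof.* (1) We have $g_i^T\bar x=d_i^T\bar x>0$ for all $i\in K$. Thus $H^+=H(\chi(\bar x))\in\mathcal V$, and $h(a)=a^TH^+a$.

(2) Membership is Lemma 4.1. For fixed $a$, the right side of (4.6) is smallest at $\zeta=0$. So the instance of Lemma 4.3 violates (Cl) exactly when the weighted system is solvable, and Lemma 4.2 gives hardness. These instances satisfy (N) because $H^+\succ0$. ∎

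**Corollary 4.5.** *If some jump is negative, then testing (Cl) has no polynomial time many-one reduction to testing local minimality of instances, unless ${\rm NP}={\rm coNP}=\exists\mathbb R$.*

*Proof.* By (2.1), $\bar x$ is not a local minimizer exactly when, for some $p\in\{0,1\}^K$, the system

$$(2p_i-1)g_i^Ta\ge0\quad(i\in K),\qquad a^TH(p)a\le-1$$

has a solution. Solvability of linear inequalities together with one quadratic inequality is in NP [19]. So local minimality is in coNP. A reduction would then give $\exists\mathbb R^{\rm NP}\subseteq{\rm NP}$, and this class contains coNP and $\exists\mathbb R$. ∎

## 5. Examples.

The following examples need no complexity assumption.

*Example* 5.1 (the factor two is lost by (N) and (Cl)). Let $n=m=1$, $d_1=1$, and $\bar x=\tau_r$. Use Lemma 2.3 to obtain $H^+=\epsilon\Gamma$ for a small rational $\epsilon>0$. Then (N) and (Cl) hold, but $\kappa=-(1-\epsilon)\Gamma$. Thus the threshold $-\Gamma$ is exact for both conditions, while (M) has the threshold $-\Gamma/2$.

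*Example* 5.2 (cancellation of jumps). Take $\varphi_5$ with $\lambda=1$ and $\alpha=3$, and let

$$f(x)=(x-\tfrac{11}{2})^2+9\varphi_5(|x|)+\varphi_5(|3x|).$$

The point $\bar x=1$ is stationary. The jumps cancel there, and $f''=-5/2$ on both sides, so $\bar x$ is a strict local maximizer and (Cl) fails. Yet $H^+=2$, so (N) holds. Lemma 4.3 uses this interaction between the two knots to encode the edges of a graph.

*Example* 5.3 (violating directions of exponential length). Suppose that some jump is negative. In the variables $a=(t_0,\dots,t_k)$, let $R_v$ range over the forms

$$-t_0t_i\quad(1\le i\le k),\qquad2t_0t_1-t_0^2,\qquad t_0t_{i+1}-t_i^2\quad(1\le i<k).$$

Take the complete graph with $Q_v=10\|a\|^2+R_v$ and $\beta=10$. This weighted system is solvable, and all its solutions satisfy $0<t_k/t_0<2^{-2^{k-1}}$. Lemma 4.3 gives an instance of size polynomial in $k$ that violates (Cl). By (4.6), the $a$-component of any direction with $h<0$ solves the system. Every rational direction witnessing the violation therefore needs $\Omega(2^k)$ bits.

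## 6. Conclusion.

For the penalties of Assumption 1.1, at stationary points where no $d_i^T\bar x$ vanishes, we have determined the best accuracy of polynomial time second order tests relative to the diameter of the C-generalized Hessian. Unless P = NP, the sufficient condition of Chen, Niu, and Yuan has the optimal constant, and their necessary condition becomes optimal when it is evaluated at the midpoint. Replacing the C-generalized Hessian by the Clarke generalized Hessian does not improve the constant, and for SCAD it gives a test that is complete for the complement of $\exists\mathbb R^{\rm NP}$.

These are worst-case results about points at which many forms $d_i^T\bar x$ lie on knots. They do not apply to penalties that are twice continuously differentiable on $(0,\infty)$, for which $\Gamma=0$, and they do not bound the running time of the smoothing method in [5].

## REFERENCES

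[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[3] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Average-case integrality gap for non-negative principal component analysis*, in Proceedings of Mathematical and Scientific Machine Learning, 2021.

[4] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017), article 15.

[5] X. Chen, L. Niu, and Y. Yuan, *Optimality conditions and a smoothing trust region Newton method for nonLipschitz optimization*, SIAM J. Optim., 23 (2013), pp. 1528–1552.

[6] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang, *A study of piecewise linear-quadratic programs*, J. Optim. Theory Appl., 186 (2020), pp. 523–553.

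[7] J. Guan and A. M.-C. So, *On the hardness of deterministic second-order optimization of functions with Lipschitz gradients*, arXiv:2607.24120, 2026.

[8] J. Guan and A. M.-C. So, *On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs*, arXiv:2607.24122, 2026.

[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016), article 6.

[10] J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen, *Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data*, Appl. Math. Optim., 11 (1984), pp. 43–56.

[11] S. Khot, *Hardness results for coloring 3-colorable 3-uniform hypergraphs*, in Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science, 2002, pp. 23–32.

[12] J. Matoušek, *Intersection graphs of segments and $\exists\mathbb R$*, arXiv:1406.2636, 2014.

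[13] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in Topology and Geometry: Rohlin Seminar, Lecture Notes in Math. 1346, Springer, Berlin, 1988, pp. 527–543.

[14] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[15] M. Nouiehed, J. D. Lee, and M. Razaviyayn, *Convergence to second-order stationarity for constrained non-convex optimization*, arXiv:1810.02024, 2018.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley, Chichester, UK, 1986.

[17] P. W. Shor, *Stretchability of pseudolines is NP-hard*, in Applied Geometry and Discrete Mathematics, AMS, Providence, RI, 1991, pp. 531–554.

[18] L. Tian and A. M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

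[19] S. A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett., 36 (1990), pp. 73–77.
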